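# Time-Sensitive Language Generation Up Close: Sparse Hallucination Does Not Beat Local Mode Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganju, McVoy, Dughmi and Teng showed that a generator with vanishing hallucination rate can produce half of every long prefix of its target language on time, under any superlinear deadline. We determine how far this guarantee can be localized, from prefixes to windows of consecutively ranked strings. It extends at no extra cost to windows whose length grows with their rank, however slowly. It fails for windows of bounded length: already on unary regular languages, every randomized generator with vanishing hallucination rate can be made to miss entire windows of every length. Such holes were previously known only for generators that eventually stop hallucinating.

Any positive hallucination rate $h$ removes this obstruction, and we find the exact tradeoff. For $0<\rho<1/2$, the shortest windows on which a deterministic generator can guarantee timely density $\rho$ have length $(1+o(1))\log_2(1/h)/C(\rho)$ as $h\to0$, where $C(\rho)$ is the capacity of the binary symmetric channel with error probability $\rho$. Randomization saves at most a constant factor.

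## 1 Introduction

A generative model should say few false things and should be able to say many of the true ones. *Language generation in the limit*, introduced by Kleinberg and Mullainathan [KM] in the tradition of Gold [G] and Angluin [A], studies these goals with few assumptions. An adversary lists an unknown language from a known countable collection, and the generator answers each example with a new string.

Kleinberg and Wei [KW1, KW2] ranked strings by preference and showed that a generator can eventually stop hallucinating while producing half of every long prefix of the target. Ganju, McVoy, Dughmi and Teng [GMDT] added deadlines, so that a string counts only if it is produced early enough for its rank. A generator that stops hallucinating can then be driven to density zero. However, a hallucination rate tending to zero restores density $1/2$ under every superlinear deadline. In this sense sparse hallucination beats mode collapse.

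Density in prefixes is an average. A generator can do well on it while skipping arbitrarily long stretches of the target, which Kleinberg and Wei [KW3] regard as a local form of mode collapse. They proved that such holes are unavoidable for generators that stop hallucinating. The mechanism is a window whose strings become safe to generate one at a time, each just as the adversary takes it. A few hallucinations are enough to defend such a window. One might therefore expect the remedy of [GMDT] to cure local mode collapse as well.

We show that it does not. Many windows can be attacked at once, and defending all of them takes a constant fraction of the generator's time. We determine the exponential rate at which this fraction decays with the window length. Related work and the sources of our techniques are discussed in Appendix A.

### 1.1 Technical Preliminaries

**Basic Notation.** Strings are identified with positive integers, and smaller strings are preferred. A *language* is an infinite set $K=\{k_1<k_2<\cdots\}\subseteq\mathbb N$, in which $k_j$ has *rank* $j$. A *window* of $K$ is a set
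$$K[i,\ell]=\{k_i,\dots,k_{i+\ell-1}\}.$$
Logarithms have base 2, and
$$C(\rho)=1+\rho\log\rho+(1-\rho)\log(1-\rho).$$
We write $\mathcal R$ for the countable collection of infinite, eventually periodic subsets of $\mathbb N$. These correspond to the infinite regular languages over a one-letter alphabet, with strings ordered by length.

**The Language Generation Game.** The generator $\mathcal A$ knows a collection $\mathcal L=(L^1,L^2,\dots)$. A *run* is given by a target $K\in\mathcal L$ and an enumeration $E=(e_1,e_2,\dots)$ of $K$. In round $t$ the adversary presents $e_t$. The generator then outputs an *unused* string, meaning one that has been neither presented nor output. Let $O$ be the set of all outputs.

If $e_t$ is unused when it is presented, we call it *stolen* and call the round a *steal*. Every string of $K$ is eventually stolen or output, and never both. A randomized generator draws its coins independently of $E$. Our algorithms allow repetitions in $E$, and our lower bounds do not use them.

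**Hallucination.** Let $M(t)$ be the number of outputs outside $K$ in the first $t$ rounds. The generator has *hallucination rate at most $h$* if $\limsup_t\mathbb E[M(t)]/t\le h$ on every run. Its rate is *vanishing* if this holds with $h=0$.

**Timeliness.** A *deadline* is a nondecreasing function $D:\mathbb N\to\mathbb N$. It is *superlinear* if $D(j)/j\to\infty$. Put $D^{-1}(t)=\min\{j:D(j)\ge t\}$ and
$$O_D=\{k_j: k_j\text{ is output by round }D(j)\}.$$
Without deadlines, $O_D$ means $O\cap K$.

Following [GMDT], we call $(D,H)$ a *feasible profile* if $D$ is superlinear, $H$ is nonincreasing and tends to zero, and $tH(t)/D^{-1}(t)\to\infty$. We do not need their convexity assumption on $D$.

**Local Breadth.** The *resolution* $\operatorname{res}_\rho$ of a run is the least $w\ge1$ such that, for some $i_0$,
$$|K[i,\ell]\cap O_D|\ge\rho\ell\qquad\text{for all }i\ge i_0\text{ and }\ell\ge w.$$
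It is infinite if there is no such $w$. The *lower Banach density* of the run is
$$\liminf_{\ell\to\infty}\ \inf_i\ |K[i,\ell]\cap O_D|/\ell.$$
It equals the supremum of the values $\rho$ with $\operatorname{res}_\rho<\infty$.

### 1.2 Overview of Results

The positive results below hold for every countable collection and every superlinear deadline. The negative results hold on $\mathcal R$, even without deadlines.

| Hallucination allowed | Achievable | Not achievable |
|---|---|---|
| Vanishing, at any feasible profile | Density $1/2-o(1)$ on windows of any growing length (Theorem 3) | Positive lower Banach density, even with randomization (Theorem 1) |
| Rate $h>0$ | Resolution $(1+o(1))\log(1/h)/C(\rho)$ (Theorem 4) | A smaller leading constant, for deterministic generators (Theorem 2) |
| Unrestricted | Any lower Banach density below $1/2$ (Theorem 4) | Lower Banach density $1/2$, for deterministic generators (Theorem 5) |

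Thus the supremum of the lower Banach densities that a deterministic generator can guarantee jumps from $0$ at $h=0$ to $1/2$ at every $h>0$, and in the latter case it is not attained.

## 2 Limits of Sparse Hallucination on Bounded Windows

Our first result shows that the guarantee of [GMDT] has no analogue for windows of bounded length.

**Theorem 1 (Impossibility for Vanishing Rates).** *Let $\mathcal A$ be a randomized generator for $\mathcal R$ with vanishing hallucination rate. Every $K\in\mathcal R$ has an enumeration on which, almost surely, $O$ is disjoint from windows of $K$ of every length.*

The next result makes this quantitative.

**Theorem 2 (Lower Bound on Resolution).** *Let $0<\rho<1/2$ and $0<h\le1/4$. Let $\mathcal A$ be a generator for $\mathcal R$ with hallucination rate at most $h$, and let $K\in\mathcal R$. Even without deadlines:*

*(a) If $\mathcal A$ is deterministic, some enumeration of $K$ gives*
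$$\operatorname{res}_\rho\ge\frac{\log(1/h)}{C(\rho)}-O_\rho(\log\log(1/h)).$$

*(b) If $\mathcal A$ is randomized, some enumeration of $K$ gives, with probability at least $1/2$,*
$$\operatorname{res}_\rho\ge\frac{\log(1/h)}{\log\lceil6/\rho\rceil}-1.$$

Both theorems follow from one lemma. A *history in $K$* is a finite sequence of distinct strings of $K$. We write $\mathcal A(\tau)$ for the set of outputs made along a history $\tau$.

**Lemma 1 (Window Barrier).** *Let $\mathcal A$ have hallucination rate at most $h$ on $\mathcal R$. Let $\sigma$ be a history in $K\in\mathcal R$, and let $w\ge1$. In each case below, there are a window $B$ of $K$ of length $w$, lying beyond all strings of $\sigma$, and a history $\tau$ in $K$ that extends $\sigma$ and contains $B$, with the stated property.*

*(a) If $\mathcal A$ is deterministic and $h<w^{-2}\Pr[\operatorname{Bin}(w,1/2)<\rho w]$, then $|\mathcal A(\tau)\cap B|<\rho w$.*

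*(b) If $h<q^{-w-1}$ for an integer $q\ge2$, then $\mathbb E|\mathcal A(\tau)\cap B|\le3w/q$.*

*Proof of Theorems 1 and 2.* Apply Lemma 1 infinitely often, appending the least missing string of $K$ after each application. The histories converge to an enumeration of $K$, and the windows $B_1,B_2,\dots$ move off to infinity. Once $B_r$ has been presented, $O\cap B_r$ cannot grow.

For Theorem 1, use part (b) with $w=r$ and $q=3r2^r$ in the $r$th application. Then $\Pr[O\cap B_r\ne\emptyset]\le2^{-r}$, and the Borel–Cantelli lemma finishes the proof.

For Theorem 2(a), put $a=\lceil\rho w\rceil-1$. The standard estimate $\binom wa2^{-w}\ge2^{-wC(a/w)}/(w+1)$ gives
$$w^{-2}\Pr[\operatorname{Bin}(w,1/2)<\rho w]=\Omega_\rho\big(w^{-3}2^{-C(\rho)w}\big).$$
For small $h$, part (a) therefore applies with some $w=\log(1/h)/C(\rho)-O_\rho(\log\log(1/h))$. Using this $w$ in every application gives $\operatorname{res}_\rho>w$. Larger values of $h$ are absorbed in the error term.

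For Theorem 2(b), take $q=\lceil6/\rho\rceil$ and the largest integer $w$ with $h<q^{-w-1}$. The claim is trivial if $w<1$. Otherwise, by Markov's inequality, each event $|O\cap B_r|<\rho w$ has probability at least $1/2$. Hence infinitely many of them occur with probability at least $1/2$. In that case $\operatorname{res}_\rho\ge w+1\ge\log(1/h)/\log q-1$. ∎

### 2.1 Discussion of Lemma 1: Attacking Many Windows at Once

Cut $K$ into consecutive blocks of length $w$, and let *layer $j$* consist of the $j$th string of each block. Any finite modification of the union of the first $j$ layers belongs to $\mathcal R$. While the adversary stays within these layers, the generator must therefore treat strings of later layers as possible hallucinations.

It can take a very long time to make the generator respect all $w$ of these languages at once. The adversary makes this time negligible by attacking a much larger number $N$ of blocks afterwards.

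*Proof sketch.* In stage $j$ the adversary plays in layer $j$. It pairs blocks from which it has taken equally many strings, and takes one string from each pair. After $w$ stages its counts are binomially distributed. About $2^{-C(\rho)w}N$ blocks have then lost more than $(1-\rho)w$ strings, unless the generator played in them ahead of the current layer. Each such move is a hallucination for the current language, and the whole attack takes only $wN/2$ rounds.

Against a randomized generator, the adversary cannot observe which blocks are doing well. Instead, each stage keeps a random $1/q$ fraction of the previous stage's blocks. The stage ends before the generator can find many of them.

The full proof is in Appendix B.

## 3 Timely Generation with Local Breadth

We now show that both lower bounds are sharp. First, bounded windows are the only obstruction under sparse hallucination.

**Theorem 3 (Growing Windows at Every Feasible Profile).** *Let $(D,H)$ be feasible, and let $f:\mathbb N\to\mathbb N$ tend to infinity. Every countable collection has a deterministic generator such that, on every run, $M(t)\le tH(t)$ for all large $t$ and*
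$$\liminf_{i\to\infty}\ \inf_{\ell\ge f(i)}\frac{|K[i,\ell]\cap O_D|}{\ell}\ge\frac12.$$

Fixing a large $i$ and letting $\ell\to\infty$ recovers the prefix guarantee of [GMDT, Theorem 3]. Second, the leading constant in Theorem 2(a) is correct.

**Theorem 4 (Optimal Resolution).** *Let $0<\rho<1/2$ and $0<h\le1/4$, and let $D$ be superlinear. Every countable collection has a deterministic generator with hallucination rate at most $h$ such that, on every run with target $L^s$,*
$$\operatorname{res}_\rho\le\frac{\log(1/h)}{C(\rho)}+O_\rho\big(s^2\log^{3/4}(1/h)\big).$$

Both generators use a nondecreasing unbounded function $\nu:\mathbb N\to\mathbb N$, chosen to grow slowly, and the following two tools.

**Hypotheses.** A language is *consistent* at time $t$ if it contains $e_1,\dots,e_t$. Let $J_t(r)$ be the intersection of the consistent languages among $L^1,\dots,L^r$, where an empty intersection is $\mathbb N$. Let $r_t$ be the largest $r\in\{0,\dots,\nu(t)\}$ for which $J_t(r)$ is infinite, and put $I_t=J_t(r_t)$. An *epoch* is a maximal interval of rounds on which $I_t$ and $\nu(t)$ are constant.

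**Speculation.** The generator's $m$th *speculation* outputs the least unused string of $L^s$, where $2^{s-1}$ is the largest power of two dividing $m$. Let $S(t)$ be the number of speculations through round $t$, and define the quota
$$Q(t)=\nu(t)\,D^{-1}(2t+1).$$
The generator is *behind* in round $t$ if $S(t-1)<Q(t)$. It will speculate only when behind, so $S(t)\le Q(t)$.

**Lemma 2 (Hypotheses and Speculation).** *On every run:*

*(a) The set $I_t$ is infinite and contains $e_t$, and $I_t\subseteq K$ for all large $t$. Every epoch is finite, and at most $3\nu(t)$ epochs begin by round $t$.*

*(b) If $S(t)\ge Q(\lceil t/2\rceil)$ for all large $t$, then $k_j$ is used by round $D(j)$ for all large $j$. In particular, $O_D$ contains all but finitely many strings of $O\cap K$.*

The proof is in Appendix C.1.

### 3.1 Discussion of Theorem 3: Spreading Speculation Across the Ranking

A speculation can leave a steal unanswered. In [GMDT] the speculative rounds are sparse in time, which is enough for prefixes. For windows, the unanswered steals must also be sparse in the ranking. We arrange this by allowing at most one in each block of the current hypothesis.

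> **Algorithm 1: Pairing with Spread Speculation**
>
> When epoch number $p$ begins in round $t$, list in order the strings of $I_t$ that were unused before that round. Cut the list into consecutive blocks of size $2^p$, and cut each block into consecutive pairs. All blocks start unmarked.
>
> In each round $t$, apply the first rule that fits.
>
> 1. If the generator is behind and the round is not a steal, speculate.
> 2. If it is behind and $e_t$ is stolen from an unmarked block, mark the block and speculate.
> 3. If $e_t$ is stolen and its partner is unused, output the partner.
> 4. Output the least unused string of $I_t$.

*Proof sketch.* In a window of length $\ell$, epoch $p$ gives the adversary a lead of $O(1+2^{-p}\ell)$. By Lemma 2(b), the window $K[i,\ell]$ is used up by round $D(i+\ell)$, so at most $3\nu(D(i+\ell))$ epochs affect it. A slow enough $\nu$ makes the total lead $o(\ell)$. The full proof is in Appendix C.2.

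### 3.2 Discussion of Theorem 4: Repairing Only the Windows in Danger

We combine two strategies. The first keeps all windows nearly balanced but may hallucinate. The second stays inside $I_t$ and lets only an exponentially small fraction of windows fall far behind. We invoke the first strategy only for steals from those windows.

Fix an integer $z\ge1$. Cut each $L^s$ into consecutive *cells* of $z^2s^2$ strings. Some steals will be designated as *repair rounds*. A cell of $L^s$ is *heavy* once $zs^2$ of its strings have been stolen in repair rounds.

> **Procedure Repair**, in response to a stolen string $x$
>
> 1. Let $T$ be the set of unused strings.
> 2. Go through the consistent languages $L^s$ in increasing order of $s$. If the cell $P$ of $L^s$ containing $x$ is heavy and meets $T$, replace $T$ by $T\cap P$.
> 3. Output $\min T$.

Only finitely many cells are heavy at any time, so the procedure is well defined.

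**Lemma 3 (Repair).** *Let $K=L^s$. However the repair rounds are chosen, and whatever is output in other rounds, every window $W$ of $K$ beyond some rank satisfies*
$$\#\{\text{steals from }W\text{ in repair rounds}\}-\#\{\text{outputs in }W\text{ in repair rounds}\}\le\frac{9|W|}{z}+2z^2s^2.$$

*Proof sketch.* Once a cell of $K$ is heavy, only heavy cells of earlier languages can divert a reply away from it. Each of those contains many strings of $K$, so together they cut the cell into few pieces. A reply is diverted only when a piece has just been used up.

For the second strategy, take $z$ large enough that $\rho'=\rho+6/z<1/2$. For an integer $b\ge1$, set
$$\eta=1-2\rho',\qquad C'=C(\rho'),\qquad w_s=b+z^3s^2,\qquad c_s=2w_s2^{-C'w_s}.$$
Let $\mathcal W_s$ be the family of windows of $L^s$ with length in $[w_s,2w_s)$. Windows for different $s$ are treated as distinct objects.

Each window has a value $V(W)$, initially $1$, and starts unflagged. In round $t$, a window of $\mathcal W_s$ is *tracked* if it is unflagged and $s\le\nu(t)$. The current *weight* of a string $y$ is
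$$\gamma(y)=\eta\sum_s\ \sum_{\substack{W\in\mathcal W_s\text{ tracked}\\ y\in W}}c_sV(W).$$

> **Algorithm 2: Flag and Repair**
>
> If $e_t$ is stolen and lies in a previously flagged window, round $t$ is a repair round, and the generator runs Repair. Otherwise the round is *ordinary*, and the generator proceeds as follows.
>
> 1. If $e_t$ is stolen, multiply $V(W)$ by $1+\eta$ for each tracked $W\ni e_t$. Permanently flag every $W\in\mathcal W_s$ with $V(W)\ge2^{C'w_s}$.
> 2. If the generator is behind, speculate.
> 3. If it is not behind, make a *greedy move*: output an unused $y\in I_t$ of maximum weight, and multiply $V(W)$ by $1-\eta$ for each tracked $W\ni y$.

At any time only finitely many languages are tracked and only finitely many values differ from $1$. So $\gamma$ takes finitely many values, and the maximum exists.

**Lemma 4 (Repairs Are Rare).** *If $\nu$ grows slowly enough, the number of repair rounds among the first $t$ rounds is at most $(h_b+o(1))t$, where*
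$$h_b=8\sum_{s\ge1}w_s^3\,2^{-C'w_s}.$$

*Proof sketch.* Consider the potential $\sum_s\sum_{W\in\mathcal W_s}c_s(V(W)-1)$. A greedy move lowers it by at least as much as the next ordinary steal raises it, unless the epoch changes. The potential is therefore at most $o(t)$. Flagged windows contribute a large amount, while the negative terms total at most $h_bt$ in absolute value.

Appendices C.3 and C.4 prove Lemmas 3 and 4, and Appendix C.5 deduces Theorem 4.

## 4 Local Breadth with Unrestricted Hallucination

Theorem 4 requires $\rho<1/2$, and its lower-order term depends on the target. For deterministic generators, no amount of hallucination removes either restriction.

**Theorem 5 (Limits at Any Hallucination Rate).** *Let $\mathcal A$ be any deterministic generator for $\mathcal R$. Even without deadlines:*

*(a) Some run has lower Banach density less than $1/2$.*

*(b) For every $w$, there is a run on which $O$ is disjoint from infinitely many windows of length $w$.*

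The idea of part (a) is that density exactly $1/2$ leaves the generator almost no spare moves. It then cannot afford to play ahead of the current layer, so the attack of Section 2.1 succeeds. Part (b) embeds a game on a binary tree into the layers of a single block. Both proofs are in Appendix D.

## 5 Discussion and Open Problems

Hallucination helps with two different difficulties. To meet deadlines, the generator only has to keep pace with $D^{-1}(t)$, and a vanishing rate is enough. To avoid holes, it has to keep pace with the adversary, and this takes a constant rate. That constant is exponentially small in the length of the windows being protected.

Two quantitative questions remain. We have not optimized the dependence on $s$ in Theorem 4, although Theorem 5(b) shows that some dependence is necessary. For randomized generators, we determine the resolution only up to a factor depending on $\rho$. Our deterministic attack needs to know which blocks are ahead, which suggests the following.

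**Conjecture 1 (Randomization Beats Capacity).** *For every $0<\rho<1/2$, Theorem 4 holds almost surely for randomized generators with a leading constant strictly smaller than $1/C(\rho)$.*

## Appendix A: Additional Discussion of Related Work

Deadlines, feasible profiles and speculation come from [GMDT], where breadth is measured on prefixes.

The closest work on local breadth is by Kleinberg and Wei. In [KW3, Theorem 2.2] they give a countable collection that forces lower Banach density zero on every generator that eventually stops hallucinating. That paper also studies window densities lying between prefix and Banach density. In [KW4, Theorem 1.5] they characterize the optimal one-dimensional Banach density of each target, again for generators that eventually stop hallucinating. Theorem 1 strengthens their impossibility result to randomized generators that may hallucinate $o(t)$ times. Theorems 2 and 4 describe what happens beyond that point.

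Infinitely many hallucinations are also studied in [SBC] and [PWZ]. The latter obtains strict hierarchies in the hallucination rate using uncountable collections. Our results show that, when breadth is measured locally, the rate already matters for unary regular languages. Randomized generators for prefix density are studied in [CLSWZ].

Our proofs are self-contained, but they use several known ideas.

- Locking sequences are due to Blum and Blum [BB]. Windows that meet each layer of a chain exactly once are the mechanism of [KW3].
- Splitting groups of equal score is familiar from the liar and tenure games [S]. Nested random subsets are a standard device in online lower bounds, as in [ANR].
- Generating from an infinite intersection of consistent languages appears in [CP] and [KW2]. Pairing strings within a language is used in [KW3, KW4].
- Our potential is of Erdős–Selfridge type [ES], in the form used for discrepancy games [AKSS]. Multiplicative weights are applied to generation in [KPR].
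- The binary-tree game in Theorem 5(b) is a classical extremal example for [ES]. Similar realizations of tree hypergraphs by inserting points on a line appear in [A+].

## Appendix B: Impossibility Results

### B.1 Locking a Chain of Languages

Fix $K\in\mathcal R$ and a permutation $\pi$ of $\{1,\dots,d\}$. Cut $K$ into consecutive blocks of $d$ strings, and let *layer $j$* consist of the $\pi(j)$th string of each block.

There are $a,p\ge1$ with $k_{i+a}=k_i+p$ for all large $i$, and hence $k_{i+ad}=k_i+pd$. So every nonempty union of layers, with any finite set added, belongs to $\mathcal R$.

Below, a history counts as an extension of itself.

**Lemma 5 (Layered Locking).** *For each $L\in\mathcal R$, let $\mathcal P_1(L)\supseteq\mathcal P_2(L)\supseteq\cdots$ be sets of histories. Suppose that each repetition-free enumeration of $L$ has, for some $m$, no prefix in $\mathcal P_m(L)$.*

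*Then for every history $\sigma$ in $K$ there are languages $K^1\subseteq\cdots\subseteq K^d=K$ in $\mathcal R$, a history $\sigma^*$ in $K^1$ extending $\sigma$, and an integer $1\le m\le|\sigma^*|$ such that for every $j$:*

1. *Beyond the largest string of $\sigma^*$, the language $K^j$ is the union of layers $1,\dots,j$.*
2. *No extension of $\sigma^*$ in $K^j$ belongs to $\mathcal P_m(K^j)$.*

*Proof.* Call a history in $L$ *locked on $L$* if, for some $m$, none of its extensions in $L$ belongs to $\mathcal P_m(L)$.

Every history in $L$ has a locked extension. Suppose one does not. Starting from it, for $m=1,2,\dots$, append the least missing string of $L$ and then extend within $L$ to a member of $\mathcal P_m(L)$. The limit is an enumeration of $L$ with a prefix in every $\mathcal P_m(L)$, contrary to the hypothesis.

Now extend $\sigma$ to a history $\sigma_d$ locked on $K^d=K$. For $j=d-1,\dots,1$, let $K^j$ consist of layers $1,\dots,j$ and the strings of $\sigma_{j+1}$. Extend $\sigma_{j+1}$ to a history $\sigma_j$ locked on $K^j$.

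These languages are nested, so $\sigma_1$ extends each $\sigma_j$ within $K^j$. It is therefore locked on all of them. Let $m$ be the largest of the $d$ witnessing integers, and extend $\sigma_1$ in $K^1$ to a history $\sigma^*$ of length at least $m$. ∎

To prove Lemma 1, take $d=w$ and let $\pi$ be the identity. For a number $h'>h$ to be chosen, put
$$\mathcal P_m(L)=\{\tau:\ |\tau|\ge m,\ \ \mathbb E|\mathcal A(\tau)\setminus L|>h'|\tau|\}.$$
The bound on the hallucination rate gives the hypothesis of Lemma 5. We obtain a history $\sigma^*$, of some length $t_0\ge1$, such that
$$\mathbb E|\mathcal A(\tau)\setminus K^j|\le h'|\tau|\qquad\text{whenever }\tau\text{ extends }\sigma^*\text{ in }K^j.\tag{1}$$

### B.2 Proof of Lemma 1(a)

**The splitting attack.** Let $N$ be a multiple of $2^w$. Choose $N$ consecutive blocks beyond every string presented or output along $\sigma^*$, and give each block score $0$.

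The attack has stages $j=1,\dots,w$. At the start of stage $j$, match the blocks into pairs of equal score. The stage has $N/2$ rounds. In each round the adversary *settles* a new pair by presenting the layer-$j$ string of one of its two blocks, and that block's score rises by one.

The pair is chosen as follows. Suppose the output in the preceding round of this stage was the layer-$j$ string of a block in an unsettled pair. Then the adversary settles that pair, using its other block. Otherwise it settles any remaining pair in any way.

By induction, exactly $N\binom ja2^{-j}$ blocks have score $a$ after stage $j$. These numbers are even for $j<w$, so the matchings exist. The history through stage $j$ is in $K^j$.

Let $u_j$ be the number of outputs made by the end of stage $j$ that lie in the chosen blocks and in layers later than $j$. Put $u_0=0$.

Just after each presentation in stage $j$, no unsettled pair has a layer-$j$ string that was output during stage $j$. So a string presented in stage $j$ is stolen unless it was output in an earlier stage. Hence
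$$\text{at most }u_{j-1}\text{ of the strings presented in stage }j\text{ are not stolen.}\tag{2}$$

**Counting.** Let $\beta=\Pr[\operatorname{Bin}(w,1/2)<\rho w]$. Choose $h'$ with $h<h'<\beta/w^2$, and take $N\ge2t_0$. The outputs counted by $u_j$ lie outside $K^j$, so (1) gives
$$u_j\le h'(t_0+wN/2)\le h'wN.$$
By (2), at most $h'w^2N<\beta N$ of the strings presented in the attack are not stolen.

Exactly $\beta N$ blocks finish with score greater than $(1-\rho)w$. In at least one such block $B$, every presented string was therefore stolen. The generator can never output those strings. Appending the remaining strings of $B$ gives the required history. ∎

### B.3 Proof of Lemma 1(b)

Take $h'=q^{-w-1}$, $n=qt_0$ and $N=q^wn$. Let $\mathcal B_0$ be a set of $N$ blocks beyond the strings of $\sigma^*$.

In stage $j=1,\dots,w$, draw $|\mathcal B_{j-1}|/q$ blocks from $\mathcal B_{j-1}$, one per round, uniformly without replacement. Present the layer-$j$ string of each block as it is drawn, and let $\mathcal B_j$ be the set of drawn blocks. All draws are independent of the generator's coins.

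The attack takes at most $N$ rounds, and its history through stage $j$ is in $K^j$. At the end, all strings of the $n$ blocks of $\mathcal B_w$ have been presented.

Fix $j$. We bound the expected number of outputs that are layer-$j$ strings of blocks in $\mathcal B_w$. None can be made after stage $j$.

*Outputs before stage $j$.* For $j=1$ there are at most $t_0$. For $j>1$ they lie outside $K^{j-1}$. Applying (1) to each outcome of the draws bounds their expected number by
$$h'(t_0+N)\le t_0+n/q=2n/q.$$

*Outputs during stage $j$.* Consider the output after the $r$th draw of this stage. Condition on the generator's coins and on all draws so far, which determine this output. It can count only if it is the layer-$j$ string of a block of $\mathcal B_{j-1}$ not yet drawn in this stage. That block enters $\mathcal B_j$ with probability
$$\frac{|\mathcal B_j|-r}{|\mathcal B_{j-1}|-r}\le\frac1q.$$
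If it does, it reaches $\mathcal B_w$ with probability $n/|\mathcal B_j|$. The stage has $|\mathcal B_j|$ rounds, so these outputs contribute at most $n/q$ in expectation.

Summing over $j$, the blocks of $\mathcal B_w$ contain at most $3wn/q$ outputs in expectation. Hence there are an outcome $\tau$ of the draws and a block $B\in\mathcal B_w$ with $\mathbb E|\mathcal A(\tau)\cap B|\le3w/q$, where the expectation is now over the generator's coins alone. ∎

## Appendix C: Timely Generators with Local Breadth

Superlinearity gives $D^{-1}(2t+1)=o(t)$. For a feasible profile, the monotonicity of $H$ also gives $D^{-1}(2t+1)=o(tH(t))$. Consequently, each growth condition on $\nu$ below holds once $\nu$ is eventually bounded by a suitable function tending to infinity. Finitely many such conditions can be met together.

### C.1 Proof of Lemma 2

Let $K=L^s$.

(a) By definition, $I_t$ is infinite and contains $e_t$. For all large $t$ we have $\nu(t)\ge s$, and every consistent language among $L^1,\dots,L^s$ contains $K$. Then $J_t(s)=K$, so $r_t\ge s$ and $I_t\subseteq K$.

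For fixed $r$, the set $J_t(r)$ can only grow with $t$, so $r_t$ is nondecreasing. A new epoch requires that $\nu$ increases, that $r_t$ increases, or that a language of index at most $r_t$ becomes inconsistent. After round $1$ and through round $t$, these events occur at most $\nu(t)-1$, $\nu(t)$ and $\nu(t)$ times, respectively. Epochs are finite because $\nu$ is unbounded.

(b) We have $D^{-1}(D(j)+1)>j$. So for all large $j$,
$$S(D(j))\ge Q(\lceil D(j)/2\rceil)\ge\nu(\lceil D(j)/2\rceil)\,j\ge2^sj.$$
At least $j$ of these speculations are made from $K$. Each outputs the least unused string of $K$, so $k_1,\dots,k_j$ are all used by round $D(j)$. ∎

### C.2 Proof of Theorem 3

Run Algorithm 1 with $\nu$ so slow that
$$Q(t)=o(tH(t)),\qquad 8^{\nu(t)}Q(t)=o(t),\qquad \nu(D(2j))=o(\min\{j,f(j)\}).\tag{3}$$

**Hallucination.** Every output other than a speculation lies in $I_t$. By Lemma 2(a), $M(t)\le Q(t)+O(1)\le tH(t)$ for all large $t$.

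**Timeliness.** Suppose $S(t)<Q(\lceil t/2\rceil)$. Then the generator is behind in every round from $\lceil t/2\rceil$ to $t$. Each of these rounds is a speculation or a steal from an already marked block.

A speculation marks at most one block, and blocks have size at most $2^{3\nu(t)}$. So each speculation accounts for at most $8^{\nu(t)}$ such rounds, including its own. This gives $t/2\le8^{\nu(t)}Q(t)$, which is false for large $t$ by (3). Thus Lemma 2(b) applies.

**Density.** Fix $p_0$ so large that $I_t\subseteq K$ from epoch $p_0$ onwards. Let $W=K[i,\ell]$ with $\ell\ge f(i)$. For all large $i$, no string of $W$ is used before epoch $p_0$, and each is used by its deadline.

Consider an epoch $p\ge p_0$. Define the *lead* on a set as the number of its strings stolen during this epoch minus the number output during this epoch. Every string stolen in the epoch belongs to the epoch's list, and $W$ meets that list in consecutive entries.

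Suppose a string is the first of its pair to be stolen, and Rule 2 is not applied. Then its partner has already been output in this epoch, or is output now. So the lead on a pair is at most $0$, except for at most one pair in each block, where it is at most $2$.

At most $2^{-p}\ell+2$ blocks meet $W$, and at most two pairs have exactly one string in $W$. The lead on $W$ in epoch $p$ is therefore at most $2^{1-p}\ell+6$.

All of $W$ is used by round $D(i+\ell)$. Summing over epochs gives
$$|W\setminus O|-|W\cap O|\le2^{2-p_0}\ell+18\,\nu(D(i+\ell)).$$
Put $j=\max\{i,\ell\}$. Then $\nu(D(i+\ell))\le\nu(D(2j))$ and $\min\{j,f(j)\}\le\ell$. By (3), the last term of the display is $o(\ell)$ as $i\to\infty$, uniformly over $\ell\ge f(i)$. Since $W\cap O=W\cap O_D$ and $p_0$ can be arbitrarily large, the theorem follows. ∎

### C.3 Proof of Lemma 3

After some round, every consistent $L^r$ with $r<s$ contains $K$. Let $P$ be a cell of $K=L^s$ with no string used by that round. This excludes only finitely many cells.

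Call a repair round a *miss* if its stolen string is in $P$ and its output is not. There are at most $zs^2$ misses before $P$ becomes heavy. We now bound the later misses.

Let $\mathcal F$ be the family of cells that meet $P$, become heavy at some time, and belong to a language $L^r\supseteq K$ with $r<s$. For fixed $r$, the intersections of these cells with $K$ are disjoint windows of $K$. Each has at least $zr^2$ strings, because stolen strings belong to $K$. So there are at most $|P|/(zr^2)+2$ of them.

The endpoints of all these windows cut $P$ into at most
$$1+2\sum_{r<s}\left(\frac{z^2s^2}{zr^2}+2\right)\le4zs^2+4s$$
pieces. Every cell in $\mathcal F$ either contains a given piece or is disjoint from it.

Consider a miss, with stolen string $x$, at a time when $P$ is heavy. The target is always consistent, so $T\cap P$ was empty when Repair reached index $s$. At that point $T$ consisted of the unused strings common to certain cells of $\mathcal F$, all containing $x$. Each of these cells contains the piece of $x$. Hence that piece has no unused string, and nothing can be stolen from it again.

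So there is at most one such miss per piece. The total number of misses is at most $5zs^2+4s\le9|P|/z$.

A window $W$ beyond some rank consists of whole cells of this kind and at most two partial cells. Each whole cell contributes at most its number of misses to the difference in the lemma. The partial cells contribute at most $2z^2s^2$ together. ∎

### C.4 Proof of Lemma 4

A string lies in at most $2w_s^2$ windows of $\mathcal W_s$. Whenever weights are evaluated, each tracked window satisfies $c_sV(W)<2w_s$. So all weights through round $t$ are at most
$$\Gamma(t)=4\sum_{s\le\nu(t)}w_s^3.$$
Choose $\nu$ so slow that $(Q(t)+3\nu(t))\,\Gamma(t)=o(t)$. Define
$$\Phi=\sum_s\sum_{W\in\mathcal W_s}c_s\,(V(W)-1).$$
At any time this sum has finitely many nonzero terms, and initially $\Phi=0$.

**Upper bound on $\Phi$.** An ordinary steal of $x$ raises $\Phi$ by $\gamma(x)$, and a greedy move $y$ lowers it by $\gamma(y)$. In both cases the weight is taken just before the update. Nothing else changes $\Phi$.

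Consider an ordinary steal of $x$. Suppose the preceding ordinary round is in the same epoch and ended with a greedy move $y$. When $y$ was chosen, $x$ was an unused string of the same hypothesis, so $\gamma(x)\le\gamma(y)$ at that time. Since then, the only change in weights has been the decrease caused by $y$. This greedy move and this steal together therefore do not increase $\Phi$. Different steals are matched with different greedy moves.

Any other ordinary steal occurs in the first ordinary round of an epoch, or in the first ordinary round after a speculation. There are at most $3\nu(t)+Q(t)$ of these by round $t$. Thus, after round $t$,
$$\Phi\le(3\nu(t)+Q(t))\,\Gamma(t)=o(t).$$

**Lower bound on $\Phi$.** At most $2t$ strings have caused updates. The sum of $c_s$ over all windows updated so far is therefore at most
$$2t\sum_s2w_s^2c_s=h_bt.$$
The value of a flagged window never changes again, and it satisfies $c_sV(W)\ge2w_s>|W|$. All other values are positive. Hence
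$$\Phi\ge\sum_{W\text{ flagged}}|W|-h_bt.$$
Each repair round steals a different string from a flagged window. So there are at most $h_bt+o(t)$ repair rounds. ∎

### C.5 Proof of Theorem 4

Run Algorithm 2 with $\nu$ as in Appendix C.4, and with $b$ so large that $h_b\le h$. Note that $Q(t)=o(t)$.

**Hallucination.** All but finitely many greedy moves lie in $K$. There are $o(t)$ speculations and at most $(h+o(1))t$ repair rounds. So the hallucination rate is at most $h$.

**Timeliness.** Since $h\le1/4$, at least $t/4-o(t)$ of the rounds from $\lceil t/2\rceil$ to $t$ are ordinary. If $S(t)<Q(\lceil t/2\rceil)$, all of them are speculations. For large $t$ this contradicts $S(t)\le Q(t)=o(t)$. Thus Lemma 2(b) applies.

**Density.** Let $K=L^s$. Take $W\in\mathcal W_s$ far enough out that Lemma 3 applies, no string of $W$ is used before $\nu(t)\ge s$, and every string of $W$ is used by its deadline.

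Let $a$ and $g$ be the numbers of ordinary steals and greedy moves that have updated $V(W)$ so far. Then $a+g\le|W|$, and
$$\log V(W)=\frac{a+g}{2}\log(1-\eta^2)+\frac{a-g}{2}\log\frac{1+\eta}{1-\eta}.$$
If $a-g\ge\eta|W|$, this gives
$$\log V(W)\ge|W|\left(\frac{1+\eta}{2}\log(1+\eta)+\frac{1-\eta}{2}\log(1-\eta)\right)=C'|W|\ge C'w_s,$$
so $W$ is flagged. After that, no ordinary steal can occur in $W$. Over the whole run, the ordinary steals from $W$ therefore exceed the greedy moves in $W$ by at most $\eta|W|+1$.

Adding the bound of Lemma 3 and using $|W|\ge z^3s^2$, we obtain
$$|W\setminus O|-|W\cap O|\le\eta|W|+1+\frac{9|W|}{z}+2z^2s^2\le\left(\eta+\frac{12}{z}\right)|W|=(1-2\rho)|W|.$$
Hence $|W\cap O_D|=|W\cap O|\ge\rho|W|$. Every window of length at least $w_s$ is a disjoint union of windows from $\mathcal W_s$. It follows that
$$\operatorname{res}_\rho\le w_s=b+z^3s^2.$$

**Parameters.** Put $\lambda=\log(1/h)$. We may assume that $h$ is below a threshold depending only on $\rho$, since a generator for a smaller rate also serves for a larger one.

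Take $z=\lfloor\lambda^{1/4}\rfloor$. Then $\rho'<1/2$ and $C'=C(\rho)-O_\rho(1/z)\ge C(\rho)/2$. The numbers $w_s$ are distinct integers greater than $b$, so
$$h_b\le8\sum_{m>b}m^32^{-C'm}=O_\rho\big(b^32^{-C'b}\big).$$
We can therefore achieve $h_b\le h$ with
$$b=\frac{\lambda}{C'}+O_\rho(\log\lambda)=\frac{\lambda}{C(\rho)}+O_\rho(\lambda^{3/4}).$$
Finally $z^3s^2\le s^2\lambda^{3/4}$, which gives the stated bound. ∎

## Appendix D: Limits at Any Hallucination Rate

### D.1 Proof of Theorem 5(a)

Suppose that every run has lower Banach density at least $1/2$. We show that for every $w$, every history in $K=\mathbb N$ has an extension in which a window of length $w$ is entirely stolen. Doing this for $w=1,2,\dots$, and appending the least missing string each time, gives a run of lower Banach density zero. This is a contradiction.

Fix $w$, and put $\varepsilon=4^{-w}/w$. Let $\mathcal P_m(L)$ consist of the histories in which some window of $L$ of length at least $m$ has more than a $1/2+\varepsilon$ fraction of its strings stolen. Our supposition gives the hypothesis of Lemma 5. Apply that lemma with $d=w$ and $\pi$ the identity.

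Run the splitting attack of Appendix B.2 with $N\ge m$. Its score distribution and property (2) did not use any bound on hallucination.

Let $W_j$ consist of layers $1,\dots,j$ of the $N$ chosen blocks. It is a window of $K^j$ of length $jN$. At the end of stage $j$, suppose $a$ of its strings have been stolen and $g$ have been output. The attack has lasted $jN/2$ rounds, so
$$a\ge\frac{jN}{2}-\sum_{i<j}u_i,\qquad g\le\frac{jN}{2}-u_j.$$

From this position the adversary could instead present unused strings of $W_j$ until none remain. It moves first, so it would finish with at least
$$a+\frac{jN-a-g}{2}=\frac{jN}{2}+\frac{a-g}{2}$$
stolen strings in $W_j$. This continuation stays in $K^j$, so Lemma 5 forces $a-g\le2\varepsilon jN$. Hence
$$u_j\le\sum_{i<j}u_i+2\varepsilon wN.$$
By induction, $\sum_{i\le j}u_i\le(2^j-1)\,2\varepsilon wN$. In particular,
$$\sum_{i<w}u_i<2^w\varepsilon wN=2^{-w}N.$$
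Exactly $2^{-w}N$ blocks finish with score $w$. By (2), at least one of them is entirely stolen. ∎

### D.2 Proof of Theorem 5(b)

Suppose that on every run, $O$ is disjoint from only finitely many windows of length $w$. Let $\mathcal P_m(L)$ consist of the histories in which some window of $L$ of length $w$, with all its strings at least $m$, is entirely stolen. These sets satisfy the hypothesis of Lemma 5.

Take the complete binary tree with $w$ levels, and number its $d=2^w-1$ nodes in preorder. Build a list by starting with the root and inserting the other nodes in this order, each immediately after its parent.

Just after a node $v$ is inserted, the list begins with the path from the root to $v$. This follows by induction, because the parent of $v$ lies on the path from the root to node $v-1$.

Let $\pi(v)$ be the final position of $v$ in the list. Apply Lemma 5 to $K=\mathbb N$, this permutation and the empty history. Choose a block beyond $m$ and beyond every string used along $\sigma^*$, and identify its layer-$v$ string with node $v$.

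Within this block, $K^v$ consists of nodes $1,\dots,v$, in the order they had when $v$ was inserted. So the path from the root to $v$ is a window of $K^v$.

The adversary now presents the root and walks down the tree. It maintains that the subtree of the node just presented contains no output. The generator's next output lies in at most one of the two child subtrees, so the adversary can present a child that preserves this property.

It reaches a leaf $v$ having stolen the whole path, which is a window of $K^v$ of length $w$. All nodes of the path have numbers at most $v$. The resulting history therefore extends $\sigma^*$ in $K^v$ and belongs to $\mathcal P_m(K^v)$, contradicting Lemma 5. ∎
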